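# Minimax Rates for Spatial Quantile Function Estimation With Sparse Sources and Sinks

Claude

*Autonomous unpublished manuscript*

The spatial fused adaptive Lasso is designed for quantile surfaces that equal the average of their neighbors at all but a few sites. This article determines, up to constant factors, how accurately such a surface can be estimated in mean squared error on a periodic grid with $n$ sites. The errors are independent and sub-Gaussian, with distribution functions that grow linearly at the quantile, and the lower bounds hold already for Gaussian errors. The answer depends on whether the exceptional sites lie above their neighbor average (sources) or below it (sinks). Suppose there are at most $p$ of each kind, and the two kinds are a fixed fraction of the grid width apart. In the plane, the minimax rate is then $1/n$ for $p=1$, $(\log\log\log n)/n$ for $p=2$, and $(p/n)\log\log(16n/p)$ for $p\ge3$. The rate is found for all numbers of sources and sinks, all separations up to a quarter of the width, and every dimension $d\ge2$. One estimator, which is not computationally efficient, attains all of these rates.

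KEY WORDS: Discrete Laplacian; Fused adaptive Lasso; Iterated logarithm; Minimax lower bound; Spatial quantiles.

## 1. INTRODUCTION

When a random field is observed once at each of $n$ sites, its marginal quantiles can be estimated only by pooling information across sites. Sun, Wang, and Fuentes (2016) did so by penalizing the contrasts $\theta_x$ between the quantile at a site $x$ and the average of the neighboring quantiles. Their theory treats surfaces with only $p_0$ nonzero contrasts. Under further conditions on the design and the coefficients, it states that their spatial fused adaptive Lasso (FAL) behaves asymptotically as if these sites were known.

With known sites, the mean integrated squared error (MISE) of the surface is of order $p_0/n$. With unknown sites and Gaussian errors, general sparse regression theory guarantees $(p_0/n)\log(en/p_0)$. The usual matching lower bound does not apply, because adjacent sites generate almost the same surface. This leaves open how close any method can come to the known-site rate when the conditions on the coefficients are dropped.

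In this article, we answer that question on regular periodic grids. The signs of the contrasts turn out to matter. We call $x$ a *source* if $\theta_x>0$ and a *sink* if $\theta_x<0$, as in the steady-state diffusion of a pollutant. In two and three dimensions, the full logarithm is paid only for the less numerous kind, and only to the extent that the two kinds can approach each other. Every other site costs at most an iterated logarithm, however tightly sites of one kind cluster. In the plane, two sources far from the sinks cost exactly a triple logarithm. From dimension four on, these savings disappear.

Section 2 reviews earlier work, defines the model and an estimator, and states the results. Section 3 presents the examples behind the lower bound. Section 4 discusses grids with an edge and open questions. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1 Background

For Gaussian regression with an arbitrary design, the rate $(p_0/n)\log(en/p_0)$ follows from Birgé and Massart (2001). Raskutti, Wainwright, and Yu (2011) proved matching lower bounds under sparse eigenvalue conditions. Fan and Guan (2018) found this rate for signals with sparse first differences on graphs of bounded average degree.

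The contrast used by the spatial FAL is a graph Laplacian. Wang et al. (2016) and Sadhanala et al. (2017) studied its $L_1$ penalty under squared loss, with rates over bounded variation classes. Madrid Padilla and Chatterjee (2022) and Zhang and Chatterjee (2022) gave risk bounds for fusion penalties under quantile loss.

Iterated logarithms are known for signals on a line. Gao, Han, and Zhang (2020) obtained the minimax rate $(k/n)\log\log(16n/k)$ for monotone sequences with $k\ge2$ constant pieces. Shen, Han, and Han (2022) extended it to shape-constrained splines, including convex piecewise linear sequences. They also located the transition to a full logarithm for unconstrained splines. These two articles are the closest to ours, and our use of geometrically spaced scales in the lower bound comes from the first. On a line, the knots cut the signal into polynomial pieces. On a grid, isolated sources do not cut the domain, so the upper bound needs a different argument.

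Signs also matter in related problems. The spacing condition of Guntuboyina et al. (2020) for trend filtering concerns knots of opposite sign, and Morgenshtern and Candès (2016) showed the benefit of positivity in super-resolution. Elvetun and Nielsen (2022) studied the recovery of sources and sinks in the potential equation. To our knowledge, the minimax rate for a sparse Laplacian on a grid of dimension two or more has not been determined before.

### 2.2 Sparse Spatial Quantile Functions

Fix $d\ge2$ and $\tau\in(0,1)$. The sites form the periodic grid $(\mathbb Z/N\mathbb Z)^d$, with $n=N^d$. The case $d=3$ covers space–time data with six neighbors. We write $|x-y|$ for the periodic maximum-coordinate distance, $\|v\|$ for the Euclidean norm of a surface, and $\|v\|_U$ for the norm of its restriction to $U$. The contrasts are

$$\theta_x=(Hq)(x)=q(x)-\frac1{2d}\sum_{y\sim x}q(y),$$

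where the sum is over the $2d$ nearest neighbors. They add to zero, so a nonconstant surface has both a source and a sink.

For integers $1\le m\le p\le n$ and $1\le\Delta\le N/4$, let $\mathcal Q(p,m,\Delta)$ consist of the surfaces with at most $p$ sources and at most $m$ sinks, such that every source is at distance at least $\Delta$ from every sink. The sizes of the contrasts are unrestricted, and $\Delta=1$ imposes no separation. Classes with more sinks than sources are handled by changing sign.

We observe $Y_x=q(x)+W_x$. The errors $W_x$ are independent, with distribution functions $F_x$ that may vary over space. For known positive constants $c_0$ and $C_0$, we assume:

**A1.** $c_0\min(|t|,1)\le|F_x(t)-\tau|\le C_0|t|$ for all $x$ and $t$.

**A2.** $E\exp(W_x^2/C_0^2)\le2$ for all $x$.

Under A1, $q(x)$ is the $\tau$th quantile of $Y_x$. In the *Gaussian model*, the $W_x$ are normal with variance one and $\tau$th quantile zero. This model satisfies both conditions for suitable constants.

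### 2.3 Estimation by Pairwise Comparison

Define

$$R(p,m,\Delta)=\begin{cases}\Psi_d(p)+m\log\left(2+\dfrac{n}{m\Delta^d}\right),&d=2,3,\\[2mm] p\log(en/p),&d\ge4,\end{cases}\tag{1}$$

where

$$\Psi_d(p)=\begin{cases}1,&p=1,\\ \log\log\log n,&p=2\text{ and }d=2,\\ p\log\log(16n/p),&\text{otherwise.}\end{cases}$$

The errors need not have a common mean, so least squares does not estimate $q$. We instead use the testing construction of Le Cam (1973) and Birgé (2006), with a test suited to quantiles. For surfaces $v$ and $v'$, put $g=v'-v$ and $\bar v=(v+v')/2$, and let

$$T(v,v')=\sum_{x:\,|g_x|\le4C_0}g_x\{\tau-I(Y_x\le\bar v_x)\}+\sum_{x:\,|g_x|>4C_0}g_x(Y_x-\bar v_x).\tag{2}$$

Let $\kappa=(p,m,\Delta)$ range over the triples in which $\Delta$ is a power of two, using only $\Delta=1$ when $d\ge4$. Put $\gamma_\kappa^2=C_*R(\kappa)$ for a large constant $C_*$. Let $\mathcal N_\kappa$ be a maximal $\gamma_\kappa$-separated subset of $\mathcal Q(\kappa)$. Each $v\in\mathcal N_\kappa$ receives the score

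$$\Gamma(v,\kappa)=\gamma_\kappa\vee\sup\bigl\{\|v'-v\|:\ v'\in\mathcal N_{\kappa'},\ \|v'-v\|\ge\gamma_{\kappa'},\ T(v,v')\ge0\bigr\},$$

where the supremum also runs over $\kappa'$. The estimator $\hat q$ is the first candidate, in a fixed enumeration, whose score is within one of the infimum.

### 2.4 Minimax Properties

Both theorems hold for all $N\ge N_0(d)$ and all triples $(p,m,\Delta)$ allowed in Section 2.2.

*Theorem 1.* In the Gaussian model, every estimator $\tilde q$ satisfies

$$\sup_{q\in\mathcal Q(p,m,\Delta)}E\|\tilde q-q\|^2\ge c\,R(p,m,\Delta),$$

where $c>0$ depends only on $d$.

*Theorem 2.* Suppose A1 and A2 hold. There are constants $C_*$ and $C$, depending only on $d,c_0,C_0$, such that for every $q\in\mathbb R^n$,

$$E\|\hat q-q\|^2\le C\Bigl\{\inf_{v\in\mathcal Q(p,m,\Delta)}\|q-v\|^2+R(p,m,\Delta)\Bigr\}.$$

Under A1 alone, for any known $M$, a version of $\hat q$ has risk at most $CR(p,m,\Delta)$ over the members of $\mathcal Q(p,m,\Delta)$ bounded by $M$. In that case, the constants also depend on $M$.

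The minimax MISE is therefore of order $R/n$, both in the Gaussian model and over any class of errors defined by A1 and A2 that contains it. Knowledge of $p$, $m$, and $\Delta$ is not needed. Table 1 lists the main cases.

Table 1. Order of $n$ times the minimax MISE

| Setting | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| $d=2$, $\Delta\asymp N$ | $1$ | $\log\log\log n$ | $p\log\log(16n/p)$ |
| $d=3$, $\Delta\asymp N$ | $1$ | $\log\log n$ | $p\log\log(16n/p)$ |
| $d=2,3$, $m=1$, $\Delta=1$ | $\log n$ | $\log n$ | $p\log\log(16n/p)+\log n$ |
| $d=2,3$, $m=p$, $\Delta=1$ | $\log n$ | $\log n$ | $p\log(en/p)$ |
| $d\ge4$ | $\log n$ | $\log n$ | $p\log(en/p)$ |

When $p=o(n)$, the known-site rate $p/n$ is uniformly attainable only if $p=1$, $d\le3$, and $\Delta$ is of order $N$. This limit applies to the spatial FAL with any weights and any tuning rule. It is a statement about uniform risk for the surface, so it does not contradict oracle properties obtained under additional conditions on the coefficients.

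## 3. LEAST FAVORABLE EXAMPLES

Let $\delta_x$ be the unit mass at $x$, and let $e_1,\dots,e_d$ be the coordinate vectors. For $\sigma$ with sum zero, let $G\sigma$ be the solution of $Hv=\sigma$ with mean zero. Put $\alpha=2-d/2$, which is positive exactly when $d\le3$.

Each example uses $k$ disjoint cubes in $[0,N/4)^d$, with central sites $y_1,\dots,y_k$ and side

$$b=\bigl\lfloor N/(4\lceil k^{1/d}\rceil)\bigr\rfloor\asymp(n/k)^{1/d}.$$

The site $o=\lceil N/2\rceil e_1$ is at distance at least $N/4$ from all the cubes. Cube $i$ receives one of $J$ configurations $\sigma_{i1},\dots,\sigma_{iJ}$, which gives the surfaces

$$q_\omega=\sum_{i=1}^kG\sigma_{i\omega_i},\qquad\omega\in\{1,\dots,J\}^k.$$

Appendix A.2 shows that each family forces a risk of at least a constant times $k\log J$. Below, $c_*=c_*(d)>0$ is a small constant that keeps the cubes large enough for $J\ge4$.

### 3.1 Sources at an Unknown Scale

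*Example 1* ($p\ge3$, $d\le3$). Take $k=\min(\lfloor p/3\rfloor,\lfloor c_*n\rfloor)$. For $j\ge1$ with $r_j=2^j\le b/8$, let

$$\sigma_{ij}=2(\delta_{y_i}-\delta_o)+r_j^{-\alpha}\bigl(\delta_{y_i+r_je_1}+\delta_{y_i-r_je_1}-2\delta_{y_i}\bigr).$$

A central source gives part of its mass to two symmetric satellites. Each doubling of their distance produces a distinguishable surface, so $J\asymp\log b$.

*Example 2* ($p=2$, $d\le3$). Take $k=1$, $y=y_1$, and

$$\sigma_{1j}=\delta_y-\delta_o+a_j(\delta_{y+r_je_1}-\delta_y).$$

For $d=3$, use $r_j=2^j\le b/8$ and $a_j=r_j^{-1/2}$, so that $J\asymp\log N$.

For $d=2$, put $\ell=\lfloor\log_2(b/8)\rfloor$ and $r_j=2^{\ell-4^j}$. Use $a_j=2^{-j}/r_j$ for those $j\ge1$ with $4^{j+1}\le\ell$. In the plane, the effect of a single satellite is spread evenly over all scales between $r_j$ and $N$. A distinguishable surface arises only when $\log(N/r_j)$ changes by a constant factor. Hence $J\asymp\log\log N$, which gives the triple logarithm.

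### 3.2 Sources at an Unknown Position

*Example 3* ($d\le3$, with $n/(m\Delta^d)$ above a large constant). Take $k=m$ and $w=\lceil\sqrt{b\Delta}\rceil$. For $1\le j\le b/(8w)$, let

$$z_{ij}=y_i+jwe_1,\qquad\sigma_{ij}=\delta_{z_{ij}+\Delta e_1}-\delta_{z_{ij}}.$$

Each cube holds one source and one sink, which move together.

*Example 4* ($d\ge4$). Take $k=\min(p,\lfloor c_*n\rfloor)$ and $w=\lceil\sqrt b\rceil$. Define $z_{ij}$ as in Example 3, and let $\sigma_{ij}=\delta_{z_{ij}}-\delta_o$.

## 4. DISCUSSION

We have found the exact order of the cost of not knowing where a quantile surface departs from its neighbor average. The triple logarithm is numerically negligible. Its interest is that one, two, and three sources in the plane have three different minimax orders. The larger gain is the replacement of $p\log(en/p)$ by $p\log\log(16n/p)$ for clustered sources.

For $p\ge3$, the rate (1) also holds on the grid $\{0,\dots,N-1\}^d$ without periodicity, where a boundary site averages over its available neighbors. Even reflection maps this grid to the periodic grid of side $2N$. It preserves the signs of the contrasts and their separation, and it multiplies counts and squared norms by $2^d$. The packing bound (A.4) is therefore inherited, and the upper bound follows as before. In Examples 1, 3, and 4, the separation bounds use only test functions inside the cubes. The norm bounds follow from the triangle inequality over the $2^d$ mirror images. We make no claim for $p\le2$ on a grid with an edge.

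We do not know whether the spatial FAL, or any polynomial-time method, attains (1) when $p$ grows. Dependent errors and irregular neighborhoods are not covered. For bounded surfaces with heavy-tailed errors, we have proved only the upper bound.

## APPENDIX: PROOFS

Constants $c$ and $C$ may change from line to line. They depend only on $d$, except in Section A.4 and where a subscript indicates otherwise. An *atom* of a vector is a site where it is nonzero.

### A.1 Estimates on the Grid

Let $\nabla u$ be the vector of forward differences of $u$, and let $\nabla^2u$ be the matrix of second forward differences. Write $\hat\sigma(\xi)=\sum_x\sigma_xe^{-\mathrm i\xi\cdot x}$ for frequencies $\xi\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$.

*Lemma 1.*

(a) $\|\nabla^2u\|=2d\|Hu\|$.

(b) If $|x-y|=r\ge1$, then $\|G(\delta_x-\delta_y)\|^2$ is at most $Cr^2\log(N/r)$ for $d=2$, $Cr$ for $d=3$, $C\log(2r)$ for $d=4$, and $C$ for $d\ge5$.

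(c) If $d=2$, $1\le r\le t$, and $|\hat\sigma(\xi)|\le\min(rt|\xi|^2,r|\xi|,1)$ for all $\xi$, then $\|G\sigma\|^2\le Cr^2\log(2t/r)$.

*Proof.* The operator $H$ has Fourier multiplier $(2d)^{-1}\sum_i|e^{\mathrm i\xi_i}-1|^2\asymp|\xi|^2$. Parseval's identity gives (a), and also

$$\|G\sigma\|^2\le Cn^{-1}\sum_{\xi\ne0}|\hat\sigma(\xi)|^2|\xi|^{-4}.$$

At most $Cns^d$ nonzero frequencies satisfy $|\xi|\le s$. Group them into dyadic shells, with $1/N\le s\le2\pi$. The bound becomes $C\sum_ss^{d-4}\min(r^2s^2,1)$ in (b), and $C\sum_s\min(r^2t^2s^2,r^2,s^{-2})$ in (c). Summing gives the claims. ∎

The next lemma supplies the classical smooth and logarithmic cutoffs. They may be centered at any site, and $z_1$ may be replaced by another coordinate.

*Lemma 2.*

(a) For $d\le3$ and $0<r\le N/4$, there is a function $0\le\chi_r\le1$ that equals one for $|z|\le r$, vanishes for $|z|\ge2r$, and satisfies $\|H\chi_r\|\le Cr^{-\alpha}$.

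(b) For $d\in\{2,4\}$, $r\ge1$, and $4r\le t\le N/2$, there is a function $\varphi_{r,t}$ that vanishes for $|z|\ge t$ and satisfies $\|H\varphi_{r,t}\|^2\le C/\log(t/r)$. For $|z|\le r$, it equals $z_1$ if $d=2$ and $1$ if $d=4$.

*Proof.* For (a), rescale a fixed smooth cutoff. If $r\ge1$, its second differences are $O(r^{-2})$ on $O(r^d)$ sites. If $r<1$, then $\|H\chi_r\|\le C\le Cr^{-\alpha}$.

For (b), let $\psi$ be smooth, equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Take

$$\psi\left\{\frac{\log(|z|_2/2r)}{\log(t/2r)}\right\},$$

where $|z|_2$ is Euclidean length, and multiply it by $z_1$ when $d=2$. The second derivatives vanish outside $2r\le|z|_2\le t$, and are $O\{|z|^{-d/2}/\log(t/r)\}$ inside. Square and sum over the sites within distance one of this annulus. ∎

We use these functions through the inequality

$$|\langle Hh,\varphi\rangle|=|\langle h,H\varphi\rangle|\le\|h\|_U\|H\varphi\|,\tag{A.1}$$

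where $U$ contains all sites within distance one of the support of $\varphi$.

Now view surfaces as periodic functions on $\mathbb Z^d$. For a site $x$ in a cell $z+\{0,\dots,r\}^d$, let $\pi_x$ be the multilinear interpolation weights on the corners. They form a probability measure with mean $x$.

*Lemma 3.* Let $d\le3$, let $r\le N/2$ be a power of two, and put $U=z+\{0,\dots,2r-1\}^d$. Then

$$|\langle\delta_x-\pi_x,u\rangle|\le Cr^\alpha\|\nabla^2u\|_U,\qquad\|G(\delta_x-\pi_x)\|\le Cr^\alpha.$$

*Proof.* We follow Campanato's proof of the Sobolev embedding. For a cube $V$ of side $s$, let $P_V$ be the affine function with the same mean and mean gradient on $V$ as $u$. The discrete Poincaré inequality states that $\|f-\bar f_V\|_V\le Cs\|\nabla f\|_V$, where $\bar f_V$ is the mean of $f$ on $V$. Applying it twice gives $\|u-P_V\|_V\le Cs^2\|\nabla^2u\|_V$.

The maximum modulus of an affine function on a cube is at most $C$ times its root mean square. Hence, for a dyadic child $V'$ of $V$,

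$$\max_{V'}|P_V-P_{V'}|\le Cs^{-d/2}\|P_V-P_{V'}\|_{V'}\le Cs^\alpha\|\nabla^2u\|_V.$$

Sum along the chain of dyadic cubes from a single site up to $U$. Since $\alpha>0$, this gives $\max_U|u-P_U|\le Cr^\alpha\|\nabla^2u\|_U$. The measure $\delta_x-\pi_x$ annihilates $P_U$, which proves the first claim. For the second, take $u=G^2(\delta_x-\pi_x)$ and use Lemma 1(a). ∎

### A.2 Proof of Theorem 1

The following lemma combines the methods of Assouad and Fano (see Tsybakov 2009).

*Lemma 4.* Let $J\ge4$, and suppose $q_\omega=\sum_{i=1}^kf_{i\omega_i}$ lies in $\mathcal Q(p,m,\Delta)$ for every $\omega\in\{1,\dots,J\}^k$. Suppose also that, for some $\beta,K>0$,

$$\|f_{ij}-f_{ij'}\|\le K\beta,\qquad\|q_\omega-q_{\omega'}\|^2\ge\beta^2\,\#\{i:\omega_i\ne\omega_i'\}.$$

Then the minimax risk in the Gaussian model is at least $k\log J/(32K^2)$.

*Proof.* The class is a cone, so we may take the truth to be $\lambda q_\omega$, with $\omega$ uniform and $\lambda^2K^2\beta^2=(\log J)/2$. Let $\lambda q_{\hat\omega}$ be the member of this family nearest to $\tilde q$. Then

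$$4\|\tilde q-\lambda q_\omega\|^2\ge\lambda^2\beta^2\,\#\{i:\hat\omega_i\ne\omega_i\}.$$

Given the other coordinates, the $J$ values of $\omega_i$ yield laws with pairwise Kullback–Leibler divergence at most $(\log J)/4$. Fano's inequality gives

$$P(\hat\omega_i\ne\omega_i)\ge1-\frac14-\frac{\log2}{\log J}\ge\frac14.$$

Summing over $i$ completes the proof. ∎

In each example, the surfaces belong to $\mathcal Q(p,m,\Delta)$ by inspection. Let $h=q_\omega-q_{\omega'}$, with $\omega_i=j\ne j'=\omega_i'$. Inside cube $i$, we have $Hh=\sigma_{ij}-\sigma_{ij'}$. Since the cubes are disjoint, it suffices to find $\beta$ such that

$$\|G(\sigma_{ij}-\sigma_{ij'})\|\le C\beta,\qquad\|h\|_{\text{cube }i}\ge c\beta.$$

We obtain the second inequality from (A.1), with test functions supported well inside the cube.

*Example 1.* Take $\beta=1$. The norm bound follows from Lemma 3, with $y_i$ the midpoint of an edge of a cell of side $2r_j$. Center $\chi_{r_j/4}$ at $y_i+r_je_1$. It vanishes at all other atoms of $Hh$, so $r_j^{-\alpha}\le Cr_j^{-\alpha}\|h\|_{\text{cube }i}$. The resulting lower bound is $ck\log J\ge cp\log\log(16n/p)$.

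*Example 2.* Take $\beta=1$. Lemma 1(b) gives the norm bound in both dimensions. For $d=3$, the test function of Example 1 applies, and the lower bound is $c\log\log n$.

For $d=2$, center $\varphi=\varphi_{r_j,r_{j-1}}-\varphi_{r_{j+1},r_j}$ at $y$. It equals $r_j$ at $y+r_je_1$ and vanishes at all other atoms of $Hh$. Also, $\|H\varphi\|\le C2^{-j}$. Thus

$$2^{-j}=a_jr_j\le C2^{-j}\|h\|_{\text{cube }1},$$

and the lower bound is $c\log\log\log n$.

*Example 3.* For $d=3$, take $\beta^2=\Delta$. Use Lemma 1(b) and the test function $\chi_{\Delta/2}$ centered at $z_{ij}$.

For $d=2$, take $\beta^2=\Delta^2\log(b/\Delta)$. The Fourier transform of $\sigma_{ij}-\sigma_{ij'}$ is bounded by $C\min(\Delta b|\xi|^2,\Delta|\xi|,1)$, so Lemma 1(c) gives the norm bound. The function $\varphi_{\Delta,w/2}$ centered at $z_{ij}$ has inner product $\Delta$ with $Hh$. Since $\log(w/2\Delta)\asymp\log(b/\Delta)$, the separation bound follows. In both dimensions, the lower bound is $cm\log\{n/(m\Delta^d)\}$.

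*Example 4.* For $d=4$, take $\beta^2=\log b$ and center $\varphi_{1,w}$ at $z_{ij}$. For $d\ge5$, take $\beta=1$ and use $\delta_{z_{ij}}$ as the test function. Lemma 1(b) gives the norm bounds. The lower bound is $cp\log(en/p)$.

Finally, Lemma 4 applied to four equally spaced constant surfaces gives a positive constant, which covers $\Psi_d(1)$. If $n/(m\Delta^d)$ is too small for Example 3, the second term in (1) is at most $Cm\le C\Psi_d(p)$. Taking the largest applicable bound proves the theorem. ∎

### A.3 A Covering Bound

Write $\mathcal Q=\mathcal Q(p,m,\Delta)$ and $R=R(p,m,\Delta)$.

*Proposition 1.* For every $q_0\in\mathcal Q$ and $\varepsilon>0$, the set $\{q\in\mathcal Q:\|q-q_0\|\le\varepsilon\}$ can be covered by at most $e^{CR}$ balls of radius $\varepsilon/2$ centered in $\mathcal Q$.

*Proof.* For a nonempty set $A$ of sites, the space $\mathcal V(A)=\{v:Hv=0\text{ outside }A\}$ has dimension $|A|$. We construct a list of at most $e^{CR}$ sets $A$, each of size at most $Cp$, that depends only on $q_0$ and $\varepsilon$. Every $h=q-q_0$ with $q\in\mathcal Q$ and $\|h\|\le\varepsilon$ will lie within $\varepsilon/8$ of some $\mathcal V(A)$.

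This suffices. The ball of radius $\varepsilon$ in $\mathcal V(A)$ is covered by $17^{|A|}$ balls of radius $\varepsilon/8$. Since $p\le CR$, we obtain a cover by $e^{CR}$ balls of radius $\varepsilon/4$. Moving the centers into $\mathcal Q$ at most doubles the radius.

We repeatedly use the fact that a set of size $L$ has at most $\{e(1+L/s)\}^s$ subsets of size at most $s$. For $d\ge4$, we can therefore take $A$ to be the union of the supports of $Hq$ and $Hq_0$.

Now let $d\le3$. For an integer $1\le s\le N$, let $\mathcal M_s=s\mathbb Z^d\cap[0,N)^d$. This mesh has at most $2^dn/s^d$ points, and every site is at distance less than $s$ from it. Steps 1–3 prove the result when $\Psi_d(p)=p\log\log(16n/p)$. Steps 4 and 5 treat the remaining cases.

*Step 1: Separating the signs.* For each sink of $q$, choose a point of $\mathcal M_\Delta$ within distance $\Delta$. The resulting set $S'$ has at most $\exp[Cm\log\{2+n/(m\Delta^d)\}]$ possible values. Fix it, put $b=\lceil(n/p)^{1/d}\rceil$, and define

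$$S=\operatorname{supp}(Hq_0)\cup S'\cup\mathcal M_b,\qquad\rho(x)=\operatorname{dist}(x,S).$$

Then $|S|\le Cp$ and $\rho\le b$.

If $x\notin S$ is an atom of $Hq$, then $Hh$ does not change sign on $\{y:|y-x|<\rho(x)/2\}$. Indeed, $Hh=Hq$ there. If an atom $y$ in this set had the opposite sign, one of $x$ and $y$ would be a sink. That sink is within $\Delta\le|x-y|$ of $S'$, which gives the contradiction $\rho(x)\le2|x-y|<\rho(x)$.

*Step 2: Bounding local masses.* We use cubes of Whitney type (Stein 1970). Let $\eta\le1/2$ be a negative power of two, to be chosen below. Call an atom $x$ of $Hq$ *remote* if $\rho(x)\ge32/\eta$. For a remote atom, let $t$ be the power of two with $32t\le\rho(x)<64t$, so that $\eta t\ge1$. Assign $x\in[0,N)^d$ to the cube $K=z+\{0,\dots,t-1\}^d$, with $z\in t\mathbb Z^d$, that contains it. Let $K^*$ consist of the sites within distance $4t$ of $z$.

Every site of $K^*$ is within $5t$ of $x$. Hence $Hh$ does not change sign on $K^*$, and $27t\le\rho\le69t$ there. A given site can thus belong to sets $K^*$ for at most two values of $t$, and to boundedly many for each value. The sets $K^*$ therefore have overlap at most $C$.

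Let $a_K$ be the sum of $|\theta_x|$ over the remote atoms assigned to $K$. Because the signs agree, (A.1) gives

$$a_K\le|\langle Hh,\chi_t(\cdot-z)\rangle|\le Ct^{-\alpha}\|h\|_{K^*}.\tag{A.2}$$

*Step 3: Moving the atoms.* For each remote atom, let $\pi_x$ be its interpolation weights on the finer mesh $\eta t\mathbb Z^d$. Put

$$\sigma=\sum_{x\text{ remote}}\theta_x(\delta_x-\pi_x).$$

Write $t_K$ for the side of $K$. For every $u$, Lemma 3 and (A.2) give

$$|\langle\sigma,u\rangle|\le C\sum_Ka_K(\eta t_K)^\alpha\|\nabla^2u\|_{K^*}\le C\eta^\alpha\sum_K\|h\|_{K^*}\|\nabla^2u\|_{K^*}.$$

By the Cauchy–Schwarz inequality, bounded overlap, and Lemma 1(a), this is at most $C\eta^\alpha\|h\|\|Hu\|$. Taking $u=G^2\sigma$ gives $\|G\sigma\|\le C\eta^\alpha\varepsilon$. Fix $\eta=\eta(d)$ so that this bound is at most $\varepsilon/8$.

Now $h-G\sigma\in\mathcal V(S\cup X)$, where $X$ consists of the nonremote atoms of $Hq$ and the corners used by the $\pi_x$. Thus $|X|\le2^{d+1}p$. Each point of $X$ is either within $32/\eta$ of $S$, or is a point of $\eta t\mathbb Z^d\cap[0,2N)^d$, reduced modulo $N$, within $65t$ of $S$ for some dyadic $t\in[1/\eta,b]$. There are at most $Cp\log(2b)$ such points, and they are determined by $S$. The number of possible sets $X$ is therefore at most $\exp\{Cp\log\log(16n/p)\}$, as required.

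*Step 4: Classifying the atoms when $p=1$, or $p=d=2$.* Now let $S'$ contain a nearest point of $\mathcal M_\Delta$ to each of the at most four atoms of $Hq$. It has at most $(Cn/\Delta^d)^4\le e^{CR}$ possible values. Fix it and put $S=\operatorname{supp}(Hq_0)\cup S'$, so that $|S|\le8$.

The *critical radii* are $1$, $\Delta$, and those of the following numbers that lie in $[1,\Delta]$:

- the distances between points of $S$;
- the numbers $(\varepsilon/|\mu|)^{1/\alpha}$, where $\mu\ne0$ is the sum of a subset of the entries of $Hq_0$.

There are boundedly many critical radii. Let $B$ be a large constant, chosen in Step 5. Consider an atom $x\notin S$ of $Hq$ with mass $a=\theta_x$. Let $y$ be a nearest point of $S$, and put $\rho=|x-y|<\Delta$. Call $x$ *tame* if some critical radius $r$ satisfies

$$\rho\le Br,\qquad|a|\le C_B\,\varepsilon r^{-\alpha},$$

where $C_B$ is a sufficiently large constant depending on $B$.

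The support of $\chi_{\rho/2}(\cdot-x)$ contains no point of $S$ and no atom of the opposite sign. Hence (A.1) gives $|a|\le C\varepsilon\rho^{-\alpha}$. It follows that $x$ is tame whenever $\rho$ is within a factor $B$ of a critical radius.

Otherwise, there are consecutive critical radii $r_-$ and $r_+$ with $Br_-<\rho<r_+/B$. No point of $S$ has distance from $y$ strictly between $r_-$ and $r_+$. All atoms of $Hq$ within $r_+/2$ of $y$ have the sign of $a$, because they are at distance less than $\Delta$ from $x$. Let $\mu$ be the sum of $Hq_0$ over the sites within $r_-$ of $y$. By (A.1),

$$|\langle Hq,\chi_r(\cdot-y)\rangle-\mu|\le C\varepsilon r^{-\alpha},\qquad r_-\le r\le r_+/4.\tag{A.3}$$

The definition of the critical radii leaves two possibilities.

(i) $|\mu|\le\varepsilon r_+^{-\alpha}$. Then (A.3) with $r=r_+/4$ gives $|a|\le C\varepsilon r_+^{-\alpha}$, so $x$ is tame.

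(ii) $|\mu|\ge\varepsilon r_-^{-\alpha}$. Choose $C_1=C_1(d)\ge1$ so that the right side of (A.3) at $r=C_1r_-$ is less than $\varepsilon r_-^{-\alpha}$. Require $B\ge(8C_1)^2$. Then $Hq$ has an atom at distance less than $2C_1r_-$ from $y$. This atom differs from $x$ and has the same sign.

If $p=1$, case (ii) is impossible, so all atoms outside $S$ are tame. If $p=d=2$, case (ii) accounts for both atoms of that sign. Then $x$ is the only atom of $Hh$ in the annulus $2C_1r_-\le|z-y|\le r_+/2$. Apply (A.1) to

$$\varphi_{\rho,\,r_+/2}-\varphi_{2C_1r_-,\,\rho},$$

centered at $y$ and built from a coordinate in which $x-y$ has modulus $\rho$. This function vanishes off the annulus and has modulus $\rho$ at $x$. We obtain

$$|a|\rho\le C\varepsilon D^{-1/2},\qquad D=\log_2\min(\rho/r_-,\,r_+/\rho)\ge\log_2B,$$

where $C$ does not depend on $B$.

*Step 5: Moving these atoms.* Let $\eta\in(0,1)$ be a new small constant. Atoms in $S$ are left in place.

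Consider a tame atom with critical radius $r$. If $\eta r<1$, leave it in place; it is within $B/\eta$ of $S$. Otherwise, replace $\delta_x$ by $\pi_x$ on the dyadic mesh with side in $(\eta r/2,\eta r]$. By Lemma 3, this changes $h$ by at most $CC_B\eta^\alpha\varepsilon$ in norm. In either case, the sites used belong to a fixed set whose size is bounded in terms of $d$, $B$, and $\eta$.

An atom that is not tame falls under case (ii), so $d=2$. Write $\rho=r_*2^{\pm D}$, where $r_*\in\{r_-,r_+\}$ attains the minimum defining $D$. Let $D'$ be the largest number $(1+\eta)^j\le D$ with $j$ a nonnegative integer. Put $t=\lceil r_*2^{\pm D'}\rceil$, with the same sign in the exponent. Then $|\log_2(t/\rho)|\le1+\eta D$. Since $D\le\log_2N$, there are at most $C_\eta\log\log N$ possible values of $t$.

With $v=x-y$, replace $\delta_x$ by

$$\delta_y+\sum_{i=1}^2\frac{v_i}{t}\bigl(\delta_{y+te_i}-\delta_y\bigr).$$

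The difference $\sigma$ between the two measures has zero mass and zero first moments. Taylor's formula gives

$$|\hat\sigma(\xi)|\le C\rho\min\bigl\{(\rho\vee t)|\xi|^2,\ |\xi|,\ (\rho\wedge t)^{-1}\bigr\}.$$

By Lemma 1(c), the replacement changes $h$ in norm by at most

$$C|a|\rho\sqrt{2+\eta D}\le C\varepsilon\sqrt{2/\log_2B+\eta}.$$

Choose $B$ large and then $\eta$ small, so that each of the at most four replacements costs at most $\varepsilon/32$. Then $h$ is within $\varepsilon/8$ of $\mathcal V(S\cup X)$, where $|X|\le C$. The set $X$ is drawn from a fixed set of size at most $C$ if $p=1$, and at most $C\log\log N$ if $p=d=2$. The logarithm of the number of choices is at most $C\Psi_d(p)$. ∎

### A.4 Proof of Theorem 2

Constants may now depend on $c_0$ and $C_0$. Rounding $\Delta$ down to a power of two, or to $1$ when $d\ge4$, enlarges the class and changes $R$ by at most a constant factor. It therefore suffices to treat the triples $\kappa$ used by the estimator.

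*The test.* Fix $v$ and $v'$, and put $g=v'-v$ and $f=q-v$. A term in the first sum of (2) has mean $-g_x\{F_x(g_x/2-f_x)-\tau\}$. By A1, this is at most $-cg_x^2$ when $|f_x|\le|g_x|/4$. Otherwise, it is at most $12C_0f_x^2$, and $g_x^2\le16f_x^2$.

By A2, $|EW_x|\le C_0$. A term in the second sum therefore has mean

$$g_x(EW_x+f_x-g_x/2)\le-g_x^2/8+2f_x^2.$$

Altogether, $ET(v,v')\le-c\|g\|^2+C\|f\|^2$. The centered terms are independent and sub-Gaussian with parameters at most $C|g_x|$. Hence there are constants $c_2$ and $C_2$ such that

$$P\{T(v,v')\ge0\}\le e^{-2c_2\|v'-v\|^2}\quad\text{whenever }\|v'-v\|\ge C_2\|q-v\|.$$

*Counting candidates.* A ball of radius $r$ that meets $\mathcal Q(\kappa)$ lies in a ball of radius $2r$ centered in $\mathcal Q(\kappa)$. Iterate Proposition 1 until the radius is below $\gamma_\kappa/2$. This shows that, for every $v\in\mathbb R^n$ and $r\ge\gamma_\kappa$,

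$$\#\{v'\in\mathcal N_\kappa:\|v'-v\|\le r\}\le(8r/\gamma_\kappa)^{CR(\kappa)}.\tag{A.4}$$

Summing over dyadic shells, with $C_*$ large enough, gives

$$\sum_{\substack{v'\in\mathcal N_\kappa\\ \|v'-v\|\ge\gamma_\kappa}}e^{-c_2\|v'-v\|^2}\le\sum_{j\ge0}2^{(j+4)CR(\kappa)}e^{-c_24^jC_*R(\kappa)}\le e^{-R(\kappa)}.$$

For $d\le3$, we have $e^{-R(\kappa)}\le e^{-p/2}m\Delta^d/n$. For $d\ge4$, we have $e^{-R(\kappa)}\le e^{-p}$. In both cases, $\sum_\kappa e^{-R(\kappa)}\le C$.

*The risk.* Fix $\kappa$, and let $v$ be a point of $\mathcal N_\kappa$ nearest to $q$. By maximality,

$$\|q-v\|\le\operatorname{dist}\{q,\mathcal Q(\kappa)\}+\gamma_\kappa.$$

The preceding bounds and a union bound show that

$$P\{\Gamma(v,\kappa)>r\}\le Ce^{-c_2r^2}\qquad\text{for }r\ge\gamma_\kappa\vee C_2\|q-v\|.$$

Consequently, $E\Gamma(v,\kappa)^2\le C(\gamma_\kappa^2+\|q-v\|^2)$.

The distance between any two candidates is at most the larger of their scores. This is immediate if the distance is at most $\gamma_\kappa\vee\gamma_{\kappa'}$. Otherwise, it follows from $T(v',v)=-T(v,v')$. Hence $\|\hat q-v\|\le\Gamma(v,\kappa)+1$, and the triangle inequality proves the first assertion.

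For the second assertion, build each $\mathcal N_\kappa$ inside the part of $\mathcal Q(\kappa)$ bounded by $M$. Replace $4C_0$ by $2M$ in (2). The second sum is then empty, so A2 is not needed. The bound (A.4) holds for every separated subset of $\mathcal Q(\kappa)$, and the rest of the proof is unchanged. ∎
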